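# Optimal Forgetting for Count-Based Coding of Binary Time-Series with Change Points

Claude

*Autonomous unpublished manuscript*

**Abstract**

Windowing and discounting are cheap ways of adapting the Krichevsky-Trofimov (KT) estimator to a changing source. We determine how much can be gained by forgetting in a better way. We allow every estimator that applies a nondecreasing function to one weighted count of the past bits, with weights that do not depend on the data. For $N$ independent bits whose parameter changes at most $h\ge1$ times, the least worst-case expected redundancy in this class is $(1+o(1))\sqrt{\pi Nh/2}$ nats as $N/h\to\infty$. It is attained when the weights are the quantiles of the half-normal distribution. By the same criterion, optimally tuned discounted KT is worse than optimally tuned windowed KT. Replacing the KT constant $1/2$ by $1/4$ brings discounting to within $2.4\%$ of the optimum.

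*Keywords:* Non-stationary sources, compression, redundancy, lower bound, discounting, change point

## 1 Introduction

Adaptive compressors and online change detectors have to estimate a distribution that moves. The fastest methods count symbols as in the stationary case but give old symbols less weight. Sunehag et al. (2012) study two such versions of the estimator of Krichevsky and Trofimov (1981). They prove one-step redundancy bounds for a moving window and argue informally that discounting should do about as well or slightly better. They also estimate the total redundancy for sources with rare jumps.

A window and a geometric discount are only two of many ways to forget. The weights could have another shape, vary with time or be negative, and the count could be turned into a probability by a nonlinear increasing map. We prove a lower bound that covers all these choices, and we construct an estimator that meets it, including the constant. For independent bits with at most $h\ge 1$ jumps in $N$ steps, the worst-case expected redundancy divided by $\sqrt{Nh}$ has the following limits as $N/h\to\infty$. Each estimator is tuned to $N/h$.

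| Estimator | Limit |
|---|---|
| Discounted KT | $\pi/\sqrt3\approx1.814$ |
| Windowed KT | between $\sqrt2\approx1.414$ and $\sqrt{8/3}\approx1.633$ |
| Discounted, adding $1/4$ instead of $1/2$ | $\pi/\sqrt6\approx1.283$ |
| Half-normal weights, optimal in the class | $\sqrt{\pi/2}\approx1.253$ |

We also find the optimal constant when the parameters are confined to an interval $[L,1-L]$.

The upper bound has an obstacle at the end points of $[0,1]$. For ordinary counts, Krichevsky (1998) showed that rare symbols keep every add-$\beta$ rule from attaining the interior redundancy $1/(2n)$ uniformly. The best such rule gives $0.50922\ldots/n$, and Braess and Sauer (2004) needed a nonlinear correction to reach $1/2$. We prove that this penalty disappears for geometric and for half-normal weights, given the right $\beta$.

**Related work.** The closest result is that of Mattern (2015), who bounds the redundancy of exponential smoothing by $O((h+1)\sqrt N)$ on every individual sequence. The integral giving $\pi^2/6$ as the cost of a jump appears in his proof. Our criterion is expected redundancy, and we obtain matching bounds over all weights. Muth (1960) showed that exponential weights are optimal for a noisy random walk under squared error. Brock and Nagler (2026) give risk bounds for general weights under drift, and Reznik (2026) optimizes the weight that a KT code gives to a mismatched training sample. Mixtures over segmentations (Willems 1996, Shamir and Merhav 1999) let the data determine the weights and achieve $O((h+1)\ln N)$.

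## 2 Weighted Count Estimation for Non-Stationary Sources

Logarithms are natural. The bits $x_1,\dots,x_N$ are independent with $P(x_t=1)=\theta_t$. A *jump* is a time $t$ with $\theta_t\ne\theta_{t-1}$, and it starts a new *segment*. The *age* of $t$ is the number of earlier times in its segment.

An estimator uses $x_{1:t-1}$ to give a probability $q_t$ to $x_t=1$. Its one-step redundancy is $R_t=E\,KL(\theta_t\|q_t)$, and its total redundancy is $\sum_{t\le N}R_t$.

**Definition 1.** *A count estimator has the form*
$$q_t=g_t\Big(\sum_{i=1}^{t-1}w_{t,i}\,x_{t-i}\Big),$$
*where the $w_{t,i}$ are real and $g_t:\mathbb R\to[0,1]$ is nondecreasing. Neither may depend on the data.*

This covers windows, any schedule of discounts, periodic resets and fixed averages of these. Some condition on $g_t$ is necessary, since with $w_{t,i}=3^{-i}$ the count determines the whole history.

For $0\le L<1/2$, let $V_L(N,h)$ be the infimum over count estimators of the worst total redundancy on sources with parameters in $[L,1-L]$ and at most $h$ jumps. Put
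$$\varphi_L(f)=KL\big(1-L\,\|\,L+(1-2L)f\big),\qquad c_L=\sqrt2\int_0^1\sqrt{\varphi_L(f)}\,df .$$
Since $\varphi_0(f)=-\ln f$, we have $c_0=\sqrt{\pi/2}$.

**Theorem 2.** *Fix $L\in[0,1/2)$. If $h\ge1$ and $N/h\to\infty$, then*
$$V_L(N,h)=(c_L+o(1))\sqrt{Nh}.$$
*For $L=0$ this is attained by*
$$q_t=\frac{\sum_{i<t}w_ix_{t-i}+\beta}{\sum_{i<t}w_i+2\beta} \tag{1}$$
*with $\beta=\sqrt{\pi/8}$, $w_i=\Phi^{-1}(1-\frac{i}{2n})$ for $i\le n$, and $w_i=0$ for $i>n$. Here $n=\sqrt{\pi N/(2h)}$ and $\Phi$ is the standard normal distribution function.*

**The lower bound.** We bound separately the cost of noise and the cost of lagging behind a jump. Fix $0<\delta<(1-2L)/6$ and put
$$I_-=[L+\delta,\;L+\delta+\delta^2],\qquad I_+=1-I_- .$$
Let $v(u)=u(1-u)$. Its minimum $v_0$ and maximum $v_1$ on $I_-\cup I_+$ satisfy $v_1\le(1+\delta)v_0$.

The first lemma says that a monotone map cannot remove the noise in a count. Its proof decomposes the loss into threshold decisions, as in Schervish (1989).

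**Lemma 3.** *Let $\theta$ be uniform on $I\in\{I_-,I_+\}$. Given $\theta$, let $S=\sum_iw_ix_i$ be a finite weighted sum of independent bits. Some bits, of total weight $f$, have parameter $\theta$. The others have fixed parameters in $I_-\cup I_+$. Put $\sigma^2=\sum_iw_i^2$. Then for every nondecreasing $g:\mathbb R\to[0,1]$,*
$$E\,KL(\theta\|g(S))\ge(1-o(1))\frac{\sigma^2}{2(1+\delta)}$$
*as $\sigma\to0$ and $f\to1$, uniformly in $g$, the weights and the fixed parameters.*

*Proof.* Differentiation in $q$ shows that $KL(\theta\|q)$ is the integral of $|\theta-u|/v(u)$ over the $u$ between $\theta$ and $q$. For each $u$ there is $s\in[-\infty,\infty]$ such that $g\le u$ below $s$ and $g>u$ above $s$.

Write $S_\theta$ for the count at a given $\theta$. Fix $K\ge1$, and let $I'$ be $I$ shortened by $K\sigma$ at both ends. Substituting $\theta=u+\sigma y$ gives
$$E\,KL(\theta\|g(S))\ge\frac{\sigma^2}{|I|v_1}\int_{I'}\int_{-K}^K|y|\,P\big(y(S_{u+\sigma y}-s)<0\big)\,dy\,du. \tag{2}$$

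Couple all $S_\theta$ by comparing the same uniform variables with the parameters. Then $S_{u+\sigma y}-S_u$ has mean $f\sigma y$ and variance at most $K\sigma^3$. With $Z=(s-S_u)/\sigma$ we get
$$(S_{u+\sigma y}-s)/\sigma=y-Z+D_y,\qquad ED_y^2\le\eta^3,$$
where $\eta^3=(f-1)^2K^2+K\sigma$. Hence $P(|D_y|>\eta)\le\eta$.

For $y>0$ the probability in (2) is therefore at least $P(Z>y+\eta)-\eta$, and symmetrically for $y<0$. So the inner integral is at least
$$\tfrac12E\min(Z^2,K^2)-2\eta K^2 .$$

Write $Z=z+Y$, with $z$ constant (possibly infinite) and $Y$ centred. Then $v_0\le EY^2\le1/4$ and $EY^4\le1$. If $|z|\ge2$, then $P(|Z|\ge1)\ge3/4$. If $|z|<2$, then $EZ^4\le81$. In both cases $E\min(Z^2,K^2)\ge v_0-81/K^2$. Insert this in (2), let $\sigma,\eta\to0$, and then let $K\to\infty$. □

We now draw the source at random. Put $T=\lfloor N/h\rfloor$ and divide the first $hT$ times into $h$ blocks of length $T$. Independently choose a uniform time $\tau_b$ in each block $b$, and levels $\ell_0,\dots,\ell_h$. The level $\ell_b$ is uniform on $I_-$ for even $b$ and on $I_+$ for odd $b$. The parameter starts at $\ell_0$ and becomes $\ell_b$ at time $\tau_b$.

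Let $B_t$ be the average of $R_t$ over this source. Let $A_t$ be its average over constant sources with $\theta$ uniform on $[L,1-L]$. Call $t$ *central* if its position in its block lies in $[\delta T,(1-\delta)T]$.

Finally, put $\bar f=1-6\delta/(1-2L)$ and
$$\varphi(f)=KL\big(1-L-2\delta\,\|\,L+3\delta+(1-2L)\max(f,0)\big)\qquad(f\le\bar f),$$
with $\varphi(f)=0$ for $f>\bar f$. This function is nonincreasing, and $\varphi(\bar f)>0$.

**Lemma 4.** *For any sequence of count estimators and central times with $T\to\infty$ and $A_t\to0$,*
$$\liminf\sqrt T\,B_t\ge c_{L,\delta}:=\sqrt{\frac2{1+\delta}}\int_0^{\bar f}\sqrt{\varphi(f)}\,df .$$

*Proof.* Pass to a subsequence attaining the lower limit, which we may assume finite. Then $B_t\to0$. Write $q_t=g(S)$, $S=\sum_iw_ix_{t-i}$, $W=\sum_iw_i$ and $\sigma^2=\sum_iw_i^2$.

*Step 1: $g$ is nearly the identity.* By Pinsker's inequality, along a further subsequence, $g(S)\to\theta$ in probability under the constant source $\theta$, for almost every $\theta\in(L,1-L)$. Call these values good. In particular $\sigma>0$ eventually.

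Suppose that $W\le C\sigma$ along a subsequence, for some $C>0$. Take good $\theta<\theta'$ in $[1/4,3/4]$, with independent counts $S,S'$. Monotonicity of $g$ gives $P(S\ge S')\to0$. However,
$$S-S'=\sigma Y-(\theta'-\theta)W,\qquad EY=0,\quad EY^2\ge3/8,\quad EY^4\le2 .$$
Hölder's inequality bounds $E\max(Y,0)=E|Y|/2$ from below. The Paley-Zygmund inequality then gives $P(Y\ge c)\ge c$ for an absolute $c>0$. Choosing $\theta'-\theta<c/C$ yields a contradiction.

Thus $W/\sigma\to\infty$. Rescale the weights and the argument of $g$ so that $W=1$ and $\sigma\to0$. For good $\theta$, both $S$ and $g(S)$ now tend to $\theta$ in probability. By monotonicity, $g(s)\to s$ uniformly on compact subsets of $(L,1-L)$.

*Step 2: noise.* Consider the random source and put $\mu=\sum_iw_i\theta_{t-i}$. From $B_t\to0$ we get $g(S)-\theta_t\to0$ in probability, and Step 1 gives $S-\theta_t\to0$. Since $E(S-\mu)^2\le\sigma^2$,
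$$\mu-\theta_t\to0\quad\text{in probability.} \tag{3}$$

Condition on all jump times and on all levels except the current one. Then $\theta_t$ is uniform on an interval of length $\delta^2$, and $\mu-\theta_t=(f-1)\theta_t+\text{const}$, where $f$ is the total weight of the current segment. Hence, for all $\epsilon,\eta>0$,
$$P\big(|\mu-\theta_t|\le\eta,\ |f-1|>\epsilon\big)\le\frac{2\eta}{\epsilon\delta^2}.$$
With (3), this shows that $f\to1$ in probability.

Let $b$ be the block of $t$ and let $j_0=\lfloor T^{2/3}\rfloor$. The event $\tau_b\notin[t-j_0,t]$ has probability $1-o(1)$. By Lemma 3, applied conditionally, this event contributes at least $(1-o(1))\sigma^2/(2(1+\delta))$ to $B_t$.

*Step 3: lag.* Let $\mu^\circ$ be the value that $\mu$ would have if the level $\ell_{b-1}$ lasted until time $t$. The variable $\mu^\circ-\ell_{b-1}$ is independent of $\tau_b$. It equals $\mu-\theta_t$ on the event $\tau_b>t$, whose probability is at least $\delta$. By (3), it tends to zero in probability.

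Put $f_j=w_1+\dots+w_j$, with $f_0=0$. For $0\le j\le j_0$, the event $\tau_b=t-j$ has probability $1/T$, and on it
$$\mu=\mu^\circ+f_j(\ell_b-\ell_{b-1}).$$
Suppose that the jump is upward, the other case being its mirror image. Then $\theta_t\ge1-L-2\delta$. If $f_j\le\bar f$, Step 1 gives
$$g(S)\le L+3\delta+(1-2L)\max(f_j,0)$$
with conditional probability $1-o(1)$, uniformly in $j$. The conditional redundancy is thus at least $(1-o(1))\varphi(f_j)$. Adding the contribution of Step 2,
$$B_t\ge(1-o(1))\Big[\frac{\sum_iw_i^2}{2(1+\delta)}+\frac1T\sum_{j=0}^{j_0}\varphi(f_j)\Big]. \tag{4}$$

*Step 4: the trade-off.* Eventually some $f_j$ with $j\le j_0$ exceeds $\bar f$, since otherwise (4) would make $\sqrt TB_t$ unbounded. Therefore the intervals $[f_j,f_{j+1}]$ with $w_{j+1}>0$ and $j<j_0$ cover $[0,\bar f]$.

We use the inequality of arithmetic and geometric means in the manner of Modica and Mortola (1977). As $\varphi$ is nonincreasing, the bracket in (4) is at least
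$$\sqrt{\frac{2}{(1+\delta)T}}\sum_{j<j_0}|w_{j+1}|\sqrt{\varphi(f_j)}\ \ge\ \frac{c_{L,\delta}}{\sqrt T}.\qquad\square$$

*Proof for Theorem 2, lower bound.* We may assume that the worst total redundancy is $O(\sqrt{Nh})$. It bounds both $\sum_tA_t$ and $\sum_tB_t$. By Markov's inequality, at least $(1-2\delta-o(1))N$ central times have $A_t\le T^{-1/4}$. Applying Lemma 4 to the one with the least $B_t$ gives
$$\sum_tB_t\ge\big((1-2\delta)c_{L,\delta}-o(1)\big)\sqrt{Nh}.$$
Fatou's lemma gives $\liminf_{\delta\to0}c_{L,\delta}\ge c_L$. □

**Redundancy for a given kernel.** A *kernel* is a nonincreasing function $k:(0,\infty)\to[0,\infty)$ with $0<\int(k(s)^4+sk(s))\,ds<\infty$. We use (1) with a fixed $\beta>0$ and $w_i=k(i/n)$, where $n>0$ is a real scale. Put
$$m_p=\int k^p,\qquad F(s)=\frac1{m_1}\int_0^sk,\qquad \psi(z)=\int_0^\infty\big(1-e^{-zk(s)}\big)\,ds .$$
Let $G_\lambda$ be the sum of $k$ over a Poisson process of rate $\lambda$ on $(0,\infty)$, so that $Ee^{-zG_\lambda}=e^{-\lambda\psi(z)}$. It describes the count of a symbol of probability $\lambda/n$. Define
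$$r(\lambda)=\frac\beta{m_1}-\lambda E\ln\frac{G_\lambda+\beta}{\lambda m_1},\qquad \alpha=\sup_{\lambda\ge0}r(\lambda),\qquad J=-\int_0^\infty\ln F(s)\,ds,$$
with $r(0)=\beta/m_1$.

**Theorem 5.** *Fix $k$ and $\beta$. Suppose that $h\ge1$, $N/h\to\infty$ and $n/\sqrt{N/h}\to\nu\in(0,\infty)$. The worst total redundancy of (1), over sources with parameters in $[0,1]$ and at most $h$ jumps, is*
$$\big(\alpha/\nu+J\nu+o(1)\big)\sqrt{Nh}.$$

Write $W(j)=\sum_{i\le j}w_i$. Below, $c$ and $C$ are positive constants that do not depend on $n$ or on the source. Monotonicity of $k$ gives, for large $n$,
$$c\min(j,n)\le W(j)\le nm_1,\qquad W(\infty)-W(j)\le n\int_{j/n}^\infty k. \tag{5}$$
Let $R^\circ(j,\theta)$ be the one-step redundancy of (1) after $j$ observations from the constant source $\theta$.

**Lemma 6.** *Let $n\to\infty$.*

*(a) If $j/n\to\infty$, then $nR^\circ(j,\lambda/n)\to r(\lambda)$ for each $\lambda\ge0$, and $n\sup_\theta R^\circ(j,\theta)\to\alpha$. Moreover, $m_2/(2m_1^2)\le\alpha<\infty$.*

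*(b) For fixed $M$, $\sum_{j\le Mn}\sup_\theta R^\circ(j,\theta)=o(n)$.*

*Proof.* Let $W=W(j)$, and let $a_p$ be the weighted count of a symbol of probability $p$. Then
$$R^\circ(j,\theta)=\ln\Big(1+\frac{2\beta}W\Big)-\Lambda(\theta)-\Lambda(1-\theta),\qquad \Lambda(p)=p\,E\ln\frac{a_p+\beta}{pW}, \tag{6}$$
with $\Lambda(0)=0$.

(a) We have $W/n\to m_1$ and $W_2/n\to m_2$, where $W_2=\sum_{i\le j}w_i^2$. For $np\ge1$ put $y=(a_p+\beta)/(pW)-1$. Then
$$Ey=\frac\beta{pW},\qquad Ey^2=\frac{(1-p)W_2}{pW^2}+O((np)^{-2}),\qquad Ey^4=O((np)^{-2}).$$
The error in replacing $\ln(1+y)$ by $y-y^2/2$ is at most $C|y|^3$ for $y\ge-1/2$. For $y<-1/2$ it is at most $C(1+\ln (np))y^4$, because $1+y\ge\beta/(pW)$. Hence
$$\Lambda(p)=\frac\beta W-\frac{(1-p)W_2}{2W^2}+O\Big(\frac1{n\sqrt{np}}\Big). \tag{7}$$
By symmetry we take $\theta\le1/2$. For $n\theta\ge1$, (6) and (7) give
$$nR^\circ(j,\theta)=\frac{m_2}{2m_1^2}+o(1)+O((n\theta)^{-1/2}). \tag{8}$$

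If $n\theta\to\lambda<\infty$, then
$$Ee^{-za_\theta}=\prod_{i\le j}\big(1-\theta(1-e^{-zw_i})\big)\to e^{-\lambda\psi(z)}.$$
Since $Ea_\theta$ is bounded, $E\ln(a_\theta+\beta)\to E\ln(G_\lambda+\beta)$. Using (7) for $p=1-\theta$, we get $nR^\circ(j,\theta)\to r(\lambda)$.

By (8), $r(\lambda)\to m_2/(2m_1^2)$ as $\lambda\to\infty$. Every sequence of values $n\theta$ has a subsequence converging in $[0,\infty]$, so the claims about $\alpha$ follow.

(b) For $j\ge1$, conditioning on each observation in turn gives
$$1\ge E\frac{a_p}{a_p+\beta}\ge pW\,E\frac1{a_p+w_1+\beta}.$$
By Jensen's inequality, $E\ln\big(pW/(a_p+w_1+\beta)\big)\le0$. Also
$$\ln\frac{a_p+w_1+\beta}{a_p+\beta}\le\frac{w_1(1+w_1/\beta)}{a_p+w_1+\beta}.$$
Thus $-\Lambda(p)\le w_1(1+w_1/\beta)/W$. Since $w_1^4\le nm_4$, (5) and (6) give $R^\circ(j,\theta)\le C\sqrt n/\min(j,n)$. The term $j=0$ is at most $\ln2$, and summing proves (b). □

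*Proof for Theorem 5.* Let $t$ have age $j$. Deleting earlier segments from the numerator in (1), for either symbol, gives
$$R_t\le R^\circ(j,\theta_t)+\ln\frac{W(t-1)+2\beta}{W(j)+2\beta}.$$
By Lemma 6 the first terms sum to at most $(\alpha+o(1))N/n+(h+1)o(n)$.

The second term vanishes in the first segment. In each later segment its sum is at most
$$O(\ln n)-\sum_{j\ge1}\ln\frac{W(j)}{W(\infty)}=(J+o(1))\,n .$$
Here we used dominated convergence. By (5), the term with $j=\lceil ns\rceil$ is at most $C+|\ln s|$ for $s\le1$, and at most $C(1-F(s))$ for $s>1$. This proves the upper bound.

For the converse, fix $\lambda$, $M$ and $\epsilon>0$. Let the parameter alternate between $\lambda/n$ and $1-\lambda/n$ on $h+1$ segments of length at least $T'=\lfloor N/(h+1)\rfloor$. Note that $T'$ has order $n^2$.

At ages $j\le Mn$ after a jump, the expected probability given to the new frequent symbol is $F(j/n)+o(1)$, uniformly. By Jensen's inequality and Fatou's lemma, these times cost at least $n\big(-\int_0^M\ln F-o(1)\big)$ per jump.

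At ages $j\ge\epsilon n^2$, (5) bounds the weight of earlier segments by $\epsilon^{-1}\int_{\epsilon n}^\infty sk(s)\,ds=o(1)$. Hence
$$R_t\ge R^\circ(j,\lambda/n)-o(1)\sum_{p\in\{\lambda/n,\,1-\lambda/n\}}p\,E\frac1{a_p+\beta}.$$
Both summands are $O(1/n)$, the second by Chebyshev's inequality. So $R_t\ge(r(\lambda)-o(1))/n$ at these times, and there are $(1-O(\epsilon))N$ of them. Add the two contributions, let $\epsilon\to0$ and $M\to\infty$, and take the supremum over $\lambda$. □

**Removing the end point penalty.** The best $\nu$ in Theorem 5 gives the constant $2\sqrt{\alpha J}$. To meet the lower bound, $\alpha$ must equal its interior value $m_2/(2m_1^2)$ exactly.

**Lemma 7.** *Let $k(s)=e^{-s}$, or let $k(s)=\Phi^{-1}(1-s/2)$ on $(0,1]$ and $0$ beyond. If $\beta\ge m_2/(2m_1)$, then $\alpha=\beta/m_1$.*

*Proof.* We must show that $E\ln(G_\lambda+\beta)\ge\ln(\lambda m_1)$ for all $\lambda>0$. For any kernel, Frullani's integral gives
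$$E\ln\frac{G_\lambda+\beta}{\lambda m_1}=\int_0^\infty\big(e^{-\lambda m_1z}-e^{-\beta z-\lambda\psi(z)}\big)\frac{dz}z .$$
The substitution $u=\psi(z)$, with $\psi(\epsilon)/\epsilon\to m_1$, shows that as $\epsilon\to0$,
$$\int_\epsilon^\infty e^{-\lambda\psi}\frac{\psi'}{\psi}\,dz\le\int_{\psi(\epsilon)}^\infty e^{-\lambda u}\frac{du}u=\int_\epsilon^\infty e^{-\lambda m_1z}\frac{dz}z+o(1).$$
Therefore
$$E\ln\frac{G_\lambda+\beta}{\lambda m_1}\ge\int_0^\infty\Big(\frac{\psi'(z)}{\psi(z)}-\frac{e^{-\beta z}}z\Big)e^{-\lambda\psi(z)}\,dz. \tag{9}$$
It suffices to prove that the bracket is nonnegative when $\beta=m_2/(2m_1)$.

Let $X=k(s)$, where $s$ has density $k/m_1$, and let $U$ be independent and uniform on $(0,1)$. Then $\psi'(z)=m_1Ee^{-zX}$ and $\psi(z)=m_1zEe^{-zUX}$. So we need
$$Ee^{-z(X-\beta)}\ge Ee^{-zUX}\qquad(z>0). \tag{10}$$
Let $D$ be the density of $X-\beta$ minus that of $UX$. Since $EX=2\beta$,
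$$\int D=\int xD=0,\qquad\int x^2D=\tfrac23EX^2-3\beta^2 .$$
We now count sign changes, following Karlin and Novikoff (1963).

For the exponential kernel, $X$ is uniform on $(0,1)$ and $\beta=1/4$. Thus $\int x^2D=2/9-3/16>0$. The density of $UX$ is $-\ln x$ on $(0,1)$, so $D$ has signs $+,-,+,-$, with changes at $0$, $1/e$ and $3/4$.

For the half-normal kernel, $m_1=\sqrt{2/\pi}$, $m_2=1$ and $\beta=\sqrt{\pi/8}$. The density of $X$ is $xe^{-x^2/2}$, so $\int x^2D=4/3-3\pi/8>0$. The function $D$ is positive on $(-\beta,0)$. For $x>0$, with $y=x+\beta$,
$$D(x)=ye^{-y^2/2}-\int_x^\infty e^{-u^2/2}du,\qquad D'(x)=y^2e^{-y^2/2}\Big[\frac{1+e^{\beta y-\beta^2/2}}{y^2}-1\Big].$$
The last bracket is strictly convex for $y>0$, so $D'$ has at most two zeros. Since $D$ vanishes at infinity, Rolle's theorem shows that $D$ has at most two zeros on $(0,\infty)$.

In both cases $D$ starts positive and changes sign at most three times. It changes sign at least twice, because $\int D=\int xD=0$.

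Let $P$ be the linear or quadratic polynomial interpolating $e^{-zx}$ at the two or three sign changes. The second derivative of $e^{-zx}$ is positive and the third is negative. Hence the coefficient of $x^2$ in $P$ is nonnegative, and the interpolation remainder formula gives $(e^{-zx}-P)D\ge0$. Thus $\int e^{-zx}D\ge\int PD\ge0$, which is (10). □

*Proof for Theorem 2, upper bound.* For $L=0$ take the half-normal kernel with $\beta=\sqrt{\pi/8}$. Lemma 7 gives $\alpha=\pi/4$. On $(0,1]$ we have $F(s)=P(X>k(s))=e^{-k(s)^2/2}$, so $J=m_2/2=1/2$. Theorem 5 with $\nu=\sqrt{\pi/2}$ gives the constant $\sqrt{\pi/2}$.

For $L>0$, the function $\varphi_L$ is decreasing and lies between two positive multiples of $(1-f)^2$. Solve
$$F'=\sqrt{\varphi_L(F)},\qquad F(0)=0,$$
and put $k=F'$. This is a bounded kernel with an exponential tail. It satisfies $m_1=1$ and
$$m_2=\int_0^\infty\varphi_L(F(s))\,ds=c_L/\sqrt2 .$$
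Use (1) with $\beta=1/2$ and $n=\sqrt{N/(2h)}$.

Let $\mu=Eq_t\in[L,1-L]$ and $t_*=\min(t,n)$. The second and fourth central moments of $q_t$ are $O(t_*^{-1})$ and $O(t_*^{-2})$, and $c/t_*\le q_t\le1-c/t_*$. The Taylor argument used for (7) gives
$$R_t=KL(\theta_t\|\mu)+\frac12\Big(\frac{\theta_t}{\mu^2}+\frac{1-\theta_t}{(1-\mu)^2}\Big)\operatorname{Var}q_t+O(t_*^{-3/2}). \tag{11}$$

At age $j$ we have $\mu=f\theta_t+(1-f)\bar\theta$, with $f=W(j)/(W(t-1)+1)$ and some $\bar\theta\in[L,1-L]$. The first term of (11) is jointly convex in $(\theta_t,\bar\theta)$. It is therefore largest at a corner, and so at most $\varphi_L(f)$.

In the first segment $\varphi_L(f)=O(t_*^{-2})$. In later segments $f\ge W(j)/(W(\infty)+1)=F(j/n)+o(1)$, and (5) gives $\varphi_L(f)\le C(1-F(j/n))^2+C/n^2$. The first terms of (11) thus sum to at most
$$(m_2+o(1))hn+O(1+N/n^2).$$

At ages $j\le Mn$, the remaining terms sum to $O(\ln n+M)$ per segment. At ages $j>Mn$,
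$$|\mu-\theta_t|\le1-F(M)+o(1),\qquad n\operatorname{Var}q_t\le\frac{v(\theta_t)m_2+\int_M^\infty k^2}{F(M)^2}+o(1).$$
Letting $M$ grow, the remaining terms sum to at most $(m_2+o(1))N/(2n)+o(hn)$. The total is
$$(m_2+o(1))\Big(hn+\frac N{2n}\Big)=(c_L+o(1))\sqrt{Nh}.\qquad\square$$

**Remark 8.** *For $L=0$ the optimal kernel is unique almost everywhere, up to rescaling its height and width. Indeed, Lemma 6 and the Cauchy-Schwarz inequality give*
$$2\alpha J\ge\int F'^2\int(-\ln F)\ge\Big(\int_0^1\sqrt{-\ln f}\,df\Big)^2=\frac\pi4 .$$
*Equality forces $F'$ to be proportional to $\sqrt{-\ln F}$, which determines $F$ up to the time scale.*

## 3 Discounted Estimation

Discounting at a constant rate $\gamma\in(0,1)$ gives the weights $w_i=(1-\gamma)^i$. This is the kernel $e^{-s}$ at scale $n=-1/\ln(1-\gamma)$, and $G_\lambda$ then has a generalized Dickman law. Discounted KT is the case $\beta=1/2$. Windowed KT has $\beta=1/2$ and the kernel $1_{(0,1]}$.

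**Corollary 9.** *Let the parameters range over $[0,1]$ and fix $\beta\ge1/4$. In (b) and (c), let $h\ge1$ and $N/h\to\infty$.*

*(a) On constant sources, as $\gamma\to0$ and $\gamma t\to\infty$, the worst one-step redundancy of the discounted add-$\beta$ estimator is $(\beta+o(1))\gamma$. No nondecreasing function of the discounted count achieves less than $(1/4-o(1))\gamma$.*

*(b) With the best $\gamma$, the worst total redundancy of this estimator under at most $h$ jumps is $(\pi\sqrt{2\beta/3}+o(1))\sqrt{Nh}$. It is attained by $\gamma=\pi\sqrt{h/(6\beta N)}$.*

*(c) For windowed KT with the best window, the corresponding constant lies in $[\sqrt2,\sqrt{8/3}]$.*

*Proof.* (a) The first claim follows from Lemmas 6 and 7. For the second, normalize the weights to sum to one, so that $\sigma^2\sim\gamma/2$. Apply Lemma 3 with $f=1$ and let $\delta\to0$.

For (b) and (c), we first show that a bounded kernel must be used at a scale of order $\sqrt{N/h}$. The all-zero source costs at least $N\beta/(nm_1+2\beta)$. This rules out $n/\sqrt{N/h}\to0$.

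Suppose next that $n/\sqrt{N/h}\to\infty$. Alternate between the parameters $0$ and $1$, with $h$ jumps spaced $T'=\lfloor N/(h+1)\rfloor$ apart and a first segment of length $T'$. At age $j$ after a jump, let $a$ and $a'$ be the counts of the current and the other symbol. Since the weights are nonincreasing,
$$a\le W(j)+a',\qquad a'\ge W(T')-W(j).$$
For $j\le c\min(n,T')$ with $c$ small, (5) and boundedness of $k$ give $a\le2a'$. The current symbol then gets probability at most $2/3$. The total redundancy is at least of order $h\min(n,T')$, which rules out this case too.

Theorem 5 now gives the best constant $2\sqrt{\alpha J}$. For discounting, $\alpha=\beta$ and $J=-\int_0^\infty\ln(1-e^{-s})\,ds=\pi^2/6$. This proves (b).

For the window, $J=1$, and $\alpha\ge1/2$ by Lemma 6. Here $G_\lambda$ is Poisson and $\psi(z)=1-e^{-z}$. Using $x/\sinh x\ge1-x^2/6$, the bracket in (9) satisfies
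$$e^{-z/2}\Big(\frac1{2\sinh(z/2)}-\frac1z\Big)\ge-\frac{ze^{-z/2}}{24}.$$
Therefore
$$r(\lambda)\le\frac12+\frac\lambda{24}E\frac1{(G_\lambda+1/2)^2}\le\frac12+\frac\lambda6E\frac1{G_\lambda+1}\le\frac23 .$$
This proves (c). □

## 4 Implications for Compression

**The cost of rare jumps.** Sunehag et al. (2012) give two estimates for sources with jumps. One charges each jump a divergence times the window length, which agrees in order with the term $Jhn$ found here. The other is a total of $h\log(n+1)+O(N/n)$.

With $n=N/h$, the second estimate would be $o(\sqrt{Nh})$. By Theorem 2 it cannot hold uniformly in $n$, either for windowed KT or for any other count estimator. This remains so when the parameters are kept in a fixed interval $[L,1-L]$ away from the end points. A logarithmic cost per jump requires leaving the class, as mixtures over segmentations do.

**Choosing an estimator.** At optimal tuning, Corollary 9 shows that discounted KT has a larger worst-case redundancy than windowed KT. The cause is the constant $1/2$, which on a deterministic source costs twice the unavoidable $\gamma/4$ per step.

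Changing it to $1/4$ keeps the constant-time update and divides the tuned worst-case redundancy by $\sqrt2$ asymptotically. After this change, no count estimator can gain more than a further asymptotic factor $\sqrt{\pi/3}<1.024$.

## 5 Conclusion

For independent bits with $1\le h=o(N)$ jumps, the minimax expected redundancy of count estimators is asymptotic to $\sqrt{\pi Nh/2}$. Half-normal weights attain it, and discounting with the added constant $1/4$ comes within $2.4\%$. The estimators are tuned to $N/h$. We have not treated individual sequences, larger alphabets or sources with context.

## References

Braess, D. & Sauer, T. (2004), 'Bernstein polynomials and learning theory', *Journal of Approximation Theory* **128**(2), 187–206.

Brock, T. & Nagler, T. (2026), 'Fast rates for nonstationary weighted risk minimization', arXiv:2602.05742.

Karlin, S. & Novikoff, A. (1963), 'Generalized convex inequalities', *Pacific Journal of Mathematics* **13**, 1251–1279.

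Krichevsky, R. E. (1998), 'Laplace's law of succession and universal encoding', *IEEE Transactions on Information Theory* **44**, 296–303.

Krichevsky, R. E. & Trofimov, V. K. (1981), 'The performance of universal encoding', *IEEE Transactions on Information Theory* **27**(2), 199–207.

Mattern, C. (2015), 'On probability estimation by exponential smoothing', arXiv:1501.01202.

Modica, L. & Mortola, S. (1977), 'Un esempio di Γ-convergenza', *Bollettino della Unione Matematica Italiana B* **14**, 285–299.

Muth, J. F. (1960), 'Optimal properties of exponentially weighted forecasts', *Journal of the American Statistical Association* **55**, 299–306.

Reznik, Y. (2026), 'Optimal weighting of training data in adaptive coding', arXiv:2609.27783.

Schervish, M. J. (1989), 'A general method for comparing probability assessors', *Annals of Statistics* **17**(4), 1856–1879.

Shamir, G. I. & Merhav, N. (1999), 'Low-complexity sequential lossless coding for piecewise-stationary memoryless sources', *IEEE Transactions on Information Theory* **45**, 1498–1519.

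Sunehag, P., Shao, W. & Hutter, M. (2012), Coding of non-stationary sources as a foundation for detecting change points and outliers in binary time-series, *in* 'Proceedings of the Australasian Data Mining Conference'.

Willems, F. M. J. (1996), 'Coding for a binary independent piecewise-identically-distributed source', *IEEE Transactions on Information Theory* **42**(6), 2210–2217.
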